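\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Convergence Rates for the Alternating Minimization Algorithm under Exponent PLK Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence rates established by Bento, Mordukhovich, Mota, and Soubeyran for the proximal alternating minimization algorithm under the Polyak-\L ojasiewicz-Kurdyka condition. The proof covers both values and iterates for every exponent $q\in[0,1)$. Its main step is a one-line estimate that transfers the bound on the value gap from the new iterate to the old one. This removes the recursion between consecutive steps and the case distinctions used in earlier proofs. For $q\in(0,1/2)$, the same estimate yields either finite termination or Q-superlinear convergence of the iterates.
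\end{abstract}

\section{Introduction}\label{sec:intro}

We study the structured, generally nonsmooth and nonconvex, problem
\begin{equation}\label{L}
\text{minimize }\;L(x,y):=f(x)+Q(x,y)+g(y)\;\text{ over }\;(x,y)\in\R^n\times\R^m,
\end{equation}
in which the two blocks of variables interact only through the smooth term $Q$. From a starting point $(x_0,y_0)$ and with stepsizes $\lambda_k,\mu_k>0$, the \emph{alternating minimization algorithm} of Attouch, Bolte, Redont, and Soubeyran \cite{ABRS} selects
\begin{align}
x_{k+1}&\in\argmin_{x\in\R^n}\Big\{L(x,y_k)+\frac{1}{2\lambda_k}\|x-x_k\|^2\Big\},\label{stepx}\\
y_{k+1}&\in\argmin_{y\in\R^m}\Big\{L(x_{k+1},y)+\frac{1}{2\mu_k}\|y-y_k\|^2\Big\}.\label{stepy}
\end{align}

The speed of this algorithm depends on the exponent $q$ in the \emph{Polyak-\L ojasiewicz-Kurdyka (PLK) condition} at the limit point. Building on Attouch and Bolte \cite{AB}, the paper \cite{ABRS} proves finite termination for $q=0$, linear convergence for $q\in(0,1/2]$, and a polynomial rate for $q\in(1/2,1)$. Frankel, Garrigos, and Peypouquet \cite{FGP} obtained such rates for the values and iterates of abstract descent methods. For those methods, superlinear convergence when $q\in(0,1/2)$ was proved by Qian and Pan \cite{QP}, who found the Q-order $1/(2q)$, and by Bento, Mordukhovich, Mota, and Nesterov \cite{BMMN}; see also \cite{YI} for proximal gradient methods. The complete list of rates for \eqref{stepx}, \eqref{stepy} is the main result of Bento, Mordukhovich, Mota, and Soubeyran \cite[Theorems~4.2 and~4.3]{BMMS}.

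Here we reprove both of these theorems under the same assumptions and without using any result of the works just cited. The rates are known, and the contribution is the simpler proof. Most of the effort in the earlier proofs comes from a mismatch of indices: the PLK condition bounds the value gap \emph{after} a step, whereas the sums that one wants to telescope involve the gap \emph{before} it. We remove the mismatch at the outset. The two gaps differ by the decrease made in that step, and this decrease already satisfies the required bound. Two comparisons of a sum with an integral then do the remaining work.

Section~\ref{sec:plk} states the assumptions and derives the needed properties of the algorithm from a single minimization problem. Section~\ref{sec:main} proves the rates. Section~\ref{sec:disc}, on which the proof does not depend, compares the argument with earlier ones and shows that the linear rate of the iterates cannot be taken in the quotient sense.

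\section{Standing Assumptions and PLK Conditions}\label{sec:plk}

We impose throughout the hypotheses of \cite{ABRS,BMMS}:
\begin{itemize}
\item[$(\mathcal H)$] The functions $f\colon\R^n\to\R\cup\{\infty\}$ and $g\colon\R^m\to\R\cup\{\infty\}$ are proper and lower semicontinuous. The function $Q\colon\R^n\times\R^m\to\R$ is of class $\mathcal C^1$, and $\nabla Q$ is Lipschitz continuous on bounded sets.
\item[$(\mathcal H_1)$] We have $\inf L>-\infty$, the function $L(\cdot,y_0)$ is proper, and $\lambda_k,\mu_k\in(r_-,r_+)$ for some constants $0<r_-<r_+$.
\end{itemize}
By induction, each subproblem in \eqref{stepx}, \eqref{stepy} has a proper, lower semicontinuous, and coercive objective. Hence the iterates $z_k:=(x_k,y_k)$ exist, and $L(z_k)$ is finite for $k\ge1$.

Recall that $v$ is a \emph{regular subgradient} of $L$ at a point $z$ with $L(z)<\infty$ if
\[
L(u)\ge L(z)+\langle v,u-z\rangle+o(\|u-z\|)\quad\text{as }u\to z.
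\]
The \emph{limiting/Mordukhovich subdifferential} $\partial L(z)$ consists of the limits of regular subgradients at points $u_j\to z$ with $L(u_j)\to L(z)$. In particular, it contains the regular subgradients at $z$. If $R$ is differentiable and $z$ minimizes $L+R$, then $L(u)\ge L(z)-(R(u)-R(z))$ for all $u$, which gives \emph{Fermat's rule} $-\nabla R(z)\in\partial L(z)$.

As in the theorems of \cite{BMMS}, we consider iterates that converge to a point $z^*$. For $k\ge1$, put
\[
e_k:=L(z_k)-L(z^*),\qquad \Delta_k:=L(z_k)-L(z_{k+1}),\qquad d_k:=\|z_{k+1}-z_k\|.
\]
The notation $a_k\lesssim b_k$ means that $a_k\le Cb_k$ for all large $k$, with $C>0$ independent of $k$.

The following three properties go back to \cite{ABRS} and correspond to the axioms of the abstract descent scheme in \cite{ABS}. We obtain them together by viewing a whole iteration as one minimization.

\begin{Lemma}\label{basic}
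If $z_k\to z^*$, then $L(z^*)$ is finite and
\[
\text{\bf(i)}\;\; d_k^2\le 2r_+\Delta_k\ \text{ for }k\ge1;\qquad
\text{\bf(ii)}\;\; e_k\downarrow0;\qquad
\text{\bf(iii)}\;\; \dist\big(0,\partial L(z_{k+1})\big)\lesssim d_k.
\]
\end{Lemma}

\begin{proof}
The point $z_{k+1}$ minimizes the sum of the objectives in \eqref{stepx} and \eqref{stepy}. Up to the finite additive constant $L(x_{k+1},y_k)$, this sum equals $L+R_k$, where
\[
R_k(x,y):=Q(x,y_k)+Q(x_{k+1},y)-Q(x,y)-Q(x_{k+1},y_k)
+\frac{\|x-x_k\|^2}{2\lambda_k}+\frac{\|y-y_k\|^2}{2\mu_k}.
\]
The four $Q$-terms cancel at $z_k$ and at $z_{k+1}$, so $R_k(z_k)=0$ and $R_k(z_{k+1})\ge d_k^2/(2r_+)$. Comparing $z_{k+1}$ with $z_k$ gives (i). Comparing it with $z^*$ gives $L(z_{k+1})\le L(z^*)+R_k(z^*)$, where $R_k(z^*)\to0$ because $Q$ is continuous and $\lambda_k,\mu_k>r_-$. Since $L$ is lower semicontinuous, the nonincreasing sequence $L(z_k)$ tends to $L(z^*)$. Thus $L(z^*)$ is finite and (ii) holds. Finally,
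\[
\nabla R_k(z_{k+1})=\Big(\nabla_xQ(x_{k+1},y_k)-\nabla_xQ(x_{k+1},y_{k+1})+\frac{x_{k+1}-x_k}{\lambda_k},\ \frac{y_{k+1}-y_k}{\mu_k}\Big).
\]
The iterates are bounded, so $(\mathcal H)$ and $(\mathcal H_1)$ give $\|\nabla R_k(z_{k+1})\|\lesssim d_k$. Fermat's rule yields (iii).
\end{proof}

\begin{Definition}\label{def:plk}
The function $L$ satisfies the \emph{PLK condition with exponent} $q\in[0,1)$ at $z^*$ if there are $M,\eta>0$ and a neighborhood $U$ of $z^*$ such that
\begin{equation}\label{plk}
\big(L(z)-L(z^*)\big)^q\le M(1-q)\dist\big(0,\partial L(z)\big)
\end{equation}
for all $z\in U$ with $L(z^*)<L(z)<L(z^*)+\eta$.
\end{Definition}

This is the condition of \cite{BMMS} written out for the desingularizing function $\varphi(t)=Mt^{1-t_0}$ with $t_0=q$. It originates in the work of Polyak \cite{Pol}, \L ojasiewicz \cite{Loj}, and Kurdyka \cite{Kur} and is often called the Kurdyka-\L ojasiewicz inequality. The name used here comes from \cite{BMMN}.

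\section{Main Results}\label{sec:main}

Let $z_k\to z^*$, and let $L$ satisfy the PLK condition with exponent $q$ at $z^*$. If $e_k=0$ for some $k\ge1$, then Lemma~\ref{basic}(i,ii) gives $e_j=d_j=0$, and hence $z_j=z^*$, for all $j\ge k$. We call this \emph{finite termination}. Both theorems below are trivial in that case, so their proofs assume that $e_k>0$ for all $k\ge1$. Then \eqref{plk} applies at $z_{k+1}$ for large $k$, and Lemma~\ref{basic} gives
\begin{equation}\label{chain}
e_{k+1}^{\,q}\lesssim d_k\lesssim\Delta_k^{1/2}.
\end{equation}
The key lemma replaces $e_{k+1}$ by $e_k$ in this bound.

\begin{Lemma}\label{key}
In the setting above, suppose that $e_k>0$ for all $k\ge1$, and put $\theta:=\max\{q,1/2\}$. Then
\[
e_k^{\theta}\lesssim\Delta_k^{1/2}\qquad\text{and}\qquad\|z_k-z^*\|\lesssim e_k^{1-\theta}.
\]
\end{Lemma}

\begin{proof}
We have $e_k=e_{k+1}+\Delta_k$, and both summands lie in $[0,1]$ for large $k$. The subadditivity of $t\mapsto t^\theta$ and \eqref{chain} therefore give
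\begin{equation}\label{shift}
e_k^{\theta}\le e_{k+1}^{\theta}+\Delta_k^{\theta}\le e_{k+1}^{\,q}+\Delta_k^{1/2}\lesssim\Delta_k^{1/2}.
\end{equation}
Multiplying by $\Delta_k^{1/2}e_k^{-\theta}$ shows that $d_k\lesssim\Delta_k^{1/2}\lesssim\Delta_k/e_k^{\theta}$. Since $t^{-\theta}$ is decreasing,
\[
\|z_k-z^*\|\le\sum_{j\ge k}d_j\lesssim\sum_{j\ge k}\frac{e_j-e_{j+1}}{e_j^{\theta}}
\le\int_0^{e_k}\frac{dt}{t^{\theta}}=\frac{e_k^{1-\theta}}{1-\theta}.\qedhere
\]
\end{proof}

We begin with the rates for the \emph{values}, which form \cite[Theorem~4.2]{BMMS}.

\begin{Theorem}\label{values}
Assume $(\mathcal H)$ and $(\mathcal H_1)$. Let the iterates $z_k$ of \eqref{stepx}, \eqref{stepy} converge to $z^*$, and let $L$ satisfy the PLK condition with exponent $q\in[0,1)$ at $z^*$. Then the gaps $e_k=L(z_k)-L(z^*)$ decrease to zero at the following rates.

{\bf(i)} For $q=0$, the algorithm terminates finitely.

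{\bf(ii)} For $q\in(0,1/2)$, we have $e_{k+1}\lesssim e_k^{1/(2q)}$. Thus either the algorithm terminates finitely, or $e_{k+1}/e_k\to0$.

{\bf(iii)} For $q=1/2$, there is $c\in(0,1)$ with $e_{k+1}\le(1-c)e_k$ for all large $k$.

{\bf(iv)} For $q\in(1/2,1)$, there is $\gamma>0$ with $e_k\le\gamma k^{-\frac{1}{2q-1}}$ for all $k\ge1$.
\end{Theorem}

\begin{proof}
By \eqref{chain}, we have $e_{k+1}^{2q}\lesssim\Delta_k\le e_k$. For $q=0$ this contradicts $e_k\to0$, which proves (i). For $q\in(0,1/2)$ it is assertion (ii).

For $q\ge1/2$, Lemma~\ref{key} provides $c\in(0,1)$ and $k_0\ge1$ such that $c\,e_k^{2q}\le e_k-e_{k+1}$ whenever $k\ge k_0$. If $q=1/2$, this is (iii). If $q>1/2$, then
\[
c\,(k-k_0)\le\sum_{j=k_0}^{k-1}\frac{e_j-e_{j+1}}{e_j^{2q}}\le\int_{e_k}^{\infty}\frac{dt}{t^{2q}}=\frac{e_k^{1-2q}}{2q-1},\qquad k>k_0.
\]
This gives (iv) for $k\ge2k_0$, and enlarging $\gamma$ covers the remaining indices.
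\end{proof}

Next come the rates for the \emph{iterates}, which form \cite[Theorem~4.3]{BMMS}. We do not need the assumption made there that $z^*$ is stationary.

\begin{Theorem}\label{iterates}
Under the assumptions of Theorem~\ref{values}, the errors $\rho_k:=\|z_k-z^*\|$ behave as follows.

{\bf(i)} For $q=0$, we have $\rho_k=0$ for all large $k$.

{\bf(ii)} For $q\in(0,1/2)$, we have $\rho_{k+1}\lesssim\rho_k^{1/(2q)}$. Thus either the algorithm terminates finitely, or $\rho_{k+1}/\rho_k\to0$.

{\bf(iii)} For $q=1/2$, there are $\gamma>0$ and $\tau\in(0,1)$ with $\rho_k\le\gamma\tau^k$ for all $k\ge1$.

{\bf(iv)} For $q\in(1/2,1)$, there is $\gamma>0$ with $\rho_k\le\gamma k^{-\frac{1-q}{2q-1}}$ for all $k\ge1$.
\end{Theorem}

\begin{proof}
Assertion (i) is Theorem~\ref{values}(i). For $q\ge1/2$, Lemma~\ref{key} gives $\rho_k\lesssim e_k^{1-q}$. Hence (iii) and (iv) follow from the same parts of Theorem~\ref{values}, with $\gamma$ enlarged to cover the initial indices.

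For $q\in(0,1/2)$, Lemma~\ref{key} and \eqref{chain} give
\begin{equation}\label{super}
\rho_{k+1}\lesssim e_{k+1}^{1/2}\lesssim d_k^{1/(2q)}.
\end{equation}
Since $d_k\to0$ and $1/(2q)>1$, we get $\rho_{k+1}\le d_k/2$ for large $k$. The triangle inequality $d_k\le\rho_k+\rho_{k+1}$ then yields $d_k\le2\rho_k$. Substituting this into \eqref{super} proves (ii).
\end{proof}

\section{Discussions on Earlier Proofs and Linear Convergence}\label{sec:disc}

The closest earlier proofs are those in \cite{BMMN,BMMS,FGP,QP}, whose results we cite by their arXiv numbering. Estimate \eqref{shift} makes three of their arguments unnecessary.

\smallskip
\emph{The recursion between consecutive steps.} All four papers bound the length of the trajectory starting from
\[
d_k^2\lesssim d_{k-1}\big(\varphi(e_k)-\varphi(e_{k+1})\big).
\]
They linearize this inequality by Young's inequality or by a case distinction, sum it, absorb the shifted sum, and estimate the leftover step separately. In Lemma~\ref{key}, each step is bounded directly by an integral over its own interval $[e_{k+1},e_k]$.

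\smallskip
\emph{The case distinction for $q>1/2$.} The proofs of \cite[Theorem~4]{FGP}, \cite[Theorem~2]{BMMN}, and \cite[Theorem~4.2]{BMMS} work with $e_{k+1}^{2q}\lesssim\Delta_k$. The quotient $\Delta_k/e_{k+1}^{2q}$ lies on the wrong side of the corresponding integral, so they treat small and large ratios $e_k/e_{k+1}$ by different arguments. This technique comes from \cite{AB}, to which \cite{QP} refers for the same purpose. After \eqref{shift}, only one case remains.

\smallskip
\emph{The separate summation for $q<1/2$.} The proofs in \cite{BMMN,BMMS} end with $\rho_k\lesssim e_{k-1}^{1/2}$, which bounds the errors by a superlinearly convergent sequence but does not by itself control $\rho_{k+1}/\rho_k$. Qian and Pan \cite[Theorem~3.2]{QP} control this quotient by iterating a recursion for $d_k$ and summing a doubly exponential series. Here \eqref{super} follows from the lemma that also serves the larger exponents. The final use of the triangle inequality is as in \cite{QP}.

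\smallskip
In addition, the function $R_k$ gives Lemma~\ref{basic} without any formula for $\partial L$ in terms of partial subdifferentials. The older length argument does remain more general in one respect: it applies to arbitrary desingularizing functions, while ours uses the power form assumed in the two theorems.

The individual tools used above are known. Comparison with the two integrals is the classical \L ojasiewicz argument for gradient flows. Discrete versions appear in \cite{AMA} and \cite[Theorem~5]{FGP} for explicit methods, where a subgradient bound at the \emph{old} iterate is a hypothesis. The point of \eqref{shift} is that this easy argument also applies, with exponent $\theta$, when that hypothesis is unavailable. Subadditivity of powers has been used to absorb error terms in PLK inequalities, for example by Li, Milzarek, and Qiu \cite{LMQ}. A related fact is that exponents $q\ge1/2$ are preserved when a proximal term is added \cite[Theorem~3.6]{LP}. Another way of viewing alternating minimization as a proximal method is given in \cite{BL}.

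Finally, \cite{BMMS} takes the linear convergence of the iterates for $q=1/2$ from \cite{ABRS}, where it means the R-linear bound of Theorem~\ref{iterates}(iii). The next example shows that the stronger Q-linear statement is false.

\begin{Example}
Put $\sigma(t):=(t,10t\sin\ln t)$ for $t>0$ and $\sigma(0):=(0,0)$. Let $f$ be the indicator function of the closed curve $\sigma([0,\infty))\subset\R^2$, let $g$ be the indicator function of $\{0\}\subset\R$, and let $Q(x,y)$ be the square of the first coordinate of $x$. Then $L(\sigma(t),0)=t^2$, and $L=\infty$ elsewhere.

Fix $t>0$. Moving along the curve in both directions shows that every regular subgradient $(v,w)$ at $(\sigma(t),0)$ satisfies $\langle v,\sigma'(t)\rangle=2t$. By continuity, so does every limiting subgradient. Since $\|\sigma'(t)\|\le15$, we obtain
\begin{equation}\label{exa}
\dist\big(0,\partial L(\sigma(t),0)\big)\ge 2t/15,
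\end{equation}
so the PLK condition holds at the origin with $q=1/2$.

Run the algorithm from $(\sigma(1),0)$ with $\lambda_k=\mu_k=1/100$, and write $z_k=(\sigma(t_k),0)$. By \eqref{stepx}, we have $t_{k+1}^2+50(t_k-t_{k+1})^2\le t_k^2$, whence $0.96\,t_k\le t_{k+1}\le t_k$. Thus the iterates converge, and Lemma~\ref{basic}(iii) together with \eqref{exa} forces $t_k\to0$.

Consequently, $\ln t_k$ decreases from $0$ to $-\infty$ in steps shorter than $0.05$. For every integer $j\ge0$, there are therefore indices $k<l$ with $|\ln t_k+j\pi|\le0.05$ and $|\ln t_l+j\pi+\pi/2|\le0.05$. For these indices,
\[
\frac{\|z_l\|}{\|z_k\|}\ge e^{-\pi/2-0.1}\,\frac{10\cos 0.05}{\sqrt{1.25}}>1.
\]
The distance to the limit $z^*=0$ thus increases at infinitely many iterations.
\end{Example}

\end{document}
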